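# Superfast methods in the maximum and spectral norms: nearly optimal rates from gradients and a few high-order derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize, over the unit ball of an $\ell_s$-norm or a Schatten $s$-norm, a function that is convex on the whole space and has known bounds on some of its derivatives of orders $2,\dots,r$. For $r\le s\le\infty$ and every $q<r$, we determine up to a factor $k^{o(1)}$ the best accuracy that a deterministic method can guarantee with $k$ calls of the $q$th-order oracle. This accuracy is attained with $k$ gradients and only $O(\ln\ln k)$ calls of order $2\lfloor q/2\rfloor$. We assume that the dimension is at least $2(k+1)^2$ (and polynomial in $k$ if $s=\infty$), and that the initial residual exceeds the target accuracy by a factor of at most $k^r$. The upper bounds extend to all compact convex sets and all norms, with a factor polynomial in the UMD and cotype constants of the norm. We count oracle calls only. For $q\le3$ and $s=\infty$, the auxiliary problems are explicit and have convex quadratic objectives.

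**Keywords:** convex optimization, tensor methods, non-Euclidean norms, lower complexity bounds, UMD spaces

## 1 Introduction

**Motivation.** Nesterov [15] showed that a third-order method for convex minimization can be run without third derivatives: each iteration needs one Hessian and several gradients. He concluded that the order of a method and the order of smoothness of the problem class must be treated as independent parameters. This leaves two questions. What is the best rate for each combination of these parameters? And how often must the high-order derivatives be computed in order to attain it?

For the Euclidean norm, much is now known. Dorn [7] answered the first question almost completely: derivatives of order $2m+1$ add essentially nothing to those of order $2m$, and further smoothness does not improve the exponent of the rate. The second question is studied in the theory of lazy Hessians [5]. If the Hessian is Lipschitz continuous and costs $m$ gradients, then the optimal total cost is $m+m^{1/7}\epsilon^{-2/7}$ up to logarithms [22]. Thus, in the Euclidean norm, one cannot make the Hessians rare and keep the optimal rate.

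For other norms, the optimal rates are known when the two orders coincide. In the $\ell_s$-norm with $s\ge2$, methods of order $p$ minimize functions with bounded derivative of order $p+1$ at the rate $k^{-p-(p+1)/s}$, which is optimal up to logarithms [3, 6, 11]. In particular, gradient methods cannot be accelerated in the maximum norm if only the Hessian is bounded. Sherman [19] overcame this obstacle for box-simplex games by using their structure.

In this paper, we answer both questions for a range of norms that includes the maximum and the spectral norm. Let $M_j\in(0,\infty]$ bound the $j$th derivative, $2\le j\le r\le s$, and let $R$ be the diameter of the feasible set. For an oracle of order $q<r$, denote by $d$ the smallest even number greater than $q$. We assume that $M_i<\infty$ for some $i\le d$. Put $\bar M_i=M_i$ for $i<d$. If $d\le r$, put

$$
\bar M_d=\min\Big\{M_d,\ \min_{i<d<j}M_i^{\frac{j-d}{j-i}}M_j^{\frac{d-i}{j-i}}\Big\}.
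$$

Under the restrictions listed in the abstract, the optimal accuracy after $k$ calls is, up to a factor $k^{o(1)}$,

$$
\mathcal R_k\ \stackrel{\rm def}{=}\ \min_{2\le i\le \min\{d,r\}}\frac{\bar M_iR^i}{k^{i}}\ +\ \min_{2\le j\le r}\frac{M_jR^j}{k^{\,j-1+j/s}}. \tag{1.1}
$$

The lower bound holds for methods that use derivatives of order $q$ at *every* call. The upper bound is attained by a method that uses derivatives of orders $2,\dots,d-2$ only $O(\ln\ln k)$ times. For example, in the maximum and spectral norms we get the following guarantees, up to $k^{o(1)}$ and logarithms of the dimension.

| Information besides $k$ gradients | Accuracy |
|---|---|
| none | $M_2R^2/k^2+M_{p+1}R^{p+1}/k^p$ |
| $O(\ln\ln k)$ Hessians | $M_4R^4/k^4+M_{p+1}R^{p+1}/k^p$ |
| $O(\ln\ln k)$ calls of order $2\lfloor p/2\rfloor$ | $M_{p+1}R^{p+1}/k^p$ |

The last line is the rate of the optimal tensor method of order $p$. The first line shows that the effect discovered in [15] occurs here even for gradient methods. In the Euclidean norm this is impossible, since the worst functions are already quadratic (see [10, Section 18.1]).

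Our approach is based on three observations. First, the Taylor polynomial of a convex function defines a norm in which martingale differences are unconditional, provided that they are so in the initial norm. Second, the errors of an accelerated scheme, if they were all computed at one point, could be merged into a single error along a sum of directions with random signs. Third, convexity allows us to move these errors back to the starting point. The price of each move is a Jensen gap at an extrapolated point, and the scheme recovers this price by using the gradients at such points.

Some of our tools are known. Acceleration by averaging the points of an online procedure with predictions is taken from [4, 16]. The link between adaptive regret and unconditional martingale differences is due to [9], and we use it through the minimax argument of [1]. The explicit procedure in Section 3 is a matrix variant of the scaling rule of [8]. Lemma 2 adapts an argument of M. Riesz [18]. Our worst-case functions are modifications of those in [2, 11].

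**Contents.** In Section 2, we define the local norm. In Section 3, we solve an auxiliary online problem. Section 4 contains the main gradient scheme, and in Section 5 we derive the rate of its restarted version. The matching lower bounds are proved in Section 6. Section 7 lists some open questions.

**Notation and generalities.** Let $\mathbb E$ be a finite-dimensional real space with a norm $\|\cdot\|$. We consider the problem

$$
f^*=\min_{x\in Q}f(x), \tag{1.2}
$$

where $Q$ is a known compact convex set of diameter at most $R$, and $x^*$ is a solution. The function $f$ is convex on $\mathbb E$, and all its derivatives that we use are continuous. The bound $M_j$ means that $|D^jf(x)[h_1,\dots,h_j]|\le M_j\|h_1\|\cdots\|h_j\|$ for all $x\in\mathbb E$. A call of order $q$ returns the value and all derivatives up to order $q$.

The integer $r\ge2$ is fixed. The letters $C$ and $c$ denote positive constants depending only on $r$. Expectation is denoted by $\mathbf E$, and $\varepsilon_t$ are independent uniform random signs. They appear only in the analysis. We write

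$$
\beta(x;h)=f(x+h)-f(x)-\langle\nabla f(x),h\rangle .
$$

This function is nonnegative and convex in $h$. Therefore $\beta(x;\tau h)\le\tau\beta(x;h)$ for $\tau\in[0,1]$.

The *UMD constant* $b_m$ of a norm is the smallest number such that

$$
\mathbf E\Big\|\sum_{t=1}^T\pm(Z_t-Z_{t-1})\Big\|^m\le b_m^m\,\mathbf E\|Z_T-Z_0\|^m
$$

for all finitely-valued martingales and all choices of signs. Let $\hbar_m$ be the smallest number such that $\int\|v\|^m\le\hbar_m^m\int\|u\|^m$ for every $\mathbb E$-valued trigonometric polynomial $u$ with zero mean and its conjugate function $v$. We need the following theorems of Maurey, Burkholder and Bourgain [12, Chapters 4 and 5]. For $m\ge2$, with an absolute constant $c_0$,

$$
b_m\le c_0m\,b_2,\qquad b_2\le c_0b_m,\qquad \hbar_m\le c_0b_m^2,\qquad b_m\le c_0\hbar_m^2 . \tag{1.3}
$$

We call the space *$(b,s)$-regular*, where $2\le s\le\infty$, if $b_2\le b$ and

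$$
\Big(\sum_t\|u_t\|^s\Big)^{1/s}\le b\,\mathbf E\Big\|\sum_t\varepsilon_tu_t\Big\|\quad\text{for all }u_t\in\mathbb E. \tag{1.4}
$$

For $s=\infty$, inequality (1.4) always holds. The $\ell_s$-norm on $\mathbb R^n$ and the Schatten $s$-norm on $n\times n$ matrices are $(b,s)$-regular with $b=O(\min\{s,\ln n\})$. This follows from [12, 14, 17] and the fact that, for $s\ge\ln n$, these norms agree up to a factor $e$.

## 2 Local norm defined by the derivatives

In Sections 2–5, the space is $(b,s)$-regular. We fix two indices $i,j\in\{2,\dots,r\}$ with $j\le s$ and finite known bounds $M_i,M_j>0$. Let $\bar q$ be the largest even number less than $i$.

Choose $x_0\in Q$ and $N\ge1$. Put $\rho=R/N$, and let

$$
\Delta\ \ge\ \max\{f(x_0)-f^*,\ M_i\rho^i\}. \tag{2.1}
$$

After one call of order $\bar q$, we know the function

$$
\nu(h)=\max\Big\{\frac{\|h\|}{\rho},\ \max_{2\le l\le\bar q}\Big|\frac{D^lf(x_0)[h]^l}{\Delta}\Big|^{1/l}\Big\}.
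$$

For $i=2$ the inner maximum is absent, and no call is needed. Denote by $|\cdot|$ the norm whose unit ball is the convex hull of $\{h:\nu(h)\le1\}$. Clearly, $\|h\|\le\rho|h|$.

**Lemma 1.** *For all $h\in\mathbb E$, we have*

$$
|h|\le\nu(h)\le C|h|,\qquad \beta(x_0;h)\le C\Delta\,(|h|^2+|h|^i). \tag{2.2}
$$

*Moreover, $|x^*-x_0|\le C_1N$, where $C_1\ge1$ depends only on $r$.*

**Proof:** Let $\|h\|\le\rho$ and $c_l=D^lf(x_0)[h]^l/l!$. By Taylor's formula and (2.1),

$$
\Big|\beta(x_0;\tau h)-\sum_{l=2}^{i-1}c_l\tau^l\Big|\le\Delta|\tau|^i,\qquad\tau\in\mathbb R. \tag{2.3}
$$

Assume that $\nu(h)\le1$. Then $|c_l|\le\Delta$ for $2\le l\le\bar q$. The only other coefficient that can appear in (2.3) is $c_{i-1}$, with $i$ even. As in [15], it is controlled by convexity: the inequalities $\beta(x_0;\pm h)\ge0$ give $|c_{i-1}|\le i\Delta$. By homogeneity,

$$
\beta(x_0;h)\le C\Delta(\nu(h)^2+\nu(h)^i),\qquad h\in\mathbb E. \tag{2.4}
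$$

Now let $|h|\le1$. Since $\beta(x_0;\cdot)$ is convex, (2.4) gives $0\le\beta(x_0;\tau h)\le C\Delta$ for $\tau\in[0,1]$. Hence, the polynomial in (2.3) is bounded by $C\Delta$ on $[0,1]$, and so are its coefficients. Thus, $\nu(h)\le C$. Together with (2.4) and the obvious inequality $|h|\le\nu(h)$, this proves (2.2).

Finally, take $h=(x^*-x_0)/N$. Then $\|h\|\le\rho$, and $-\Delta\le f(x_0+\tau h)-f(x_0)\le0$ for $\tau\in[0,1]$. The same argument, applied to the Taylor polynomial including its linear term, gives $\nu(h)\le C$. $\square$

We are going to run a gradient scheme in the norm $|\cdot|$. For this, we need to know that its geometry is not much worse than the initial one.

**Lemma 2.** *The UMD constant $b_2$ of the norm $|\cdot|$ does not exceed $Cb^4$.*

**Proof:** Let $m=2\cdot r!$. Consider the homogeneous polynomial of degree $m$

$$
\mathcal P(h)=\sum_{l=2}^{\bar q}\big(D^lf(x_0)[h]^l/\Delta\big)^{m/l}.
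$$

All exponents $m/l$ are even. Therefore, by (2.2),

$$
0\le\mathcal P(h)\le C|h|^m,\qquad |h|^m\le\mathcal P(h)+(\|h\|/\rho)^m. \tag{2.5}
$$

By polarization, the symmetric $m$-linear form of $\mathcal P$ has norm at most $C$ with respect to $|\cdot|$.

Let $u$ be a trigonometric polynomial with zero mean, and let $v$ be its conjugate. The function $u+\sqrt{-1}\,v$ has only positive frequencies. The same is true for $\mathcal P(u+\sqrt{-1}\,v)$, so its integral is zero. Expanding it and using Young's inequality, we obtain

$$
\int\mathcal P(v)\le C\sum_{l=1}^m\int|u|^l|v|^{m-l}\le\frac12\int|v|^m+C\int|u|^m .
$$

On the other hand, $\int(\|v\|/\rho)^m\le\hbar_m^m\int|u|^m$, where $\hbar_m\le Cb^2$ refers to the initial norm. Hence, (2.5) gives $\int|v|^m\le(Cb^2)^m\int|u|^m$. It remains to apply (1.3) to the norm $|\cdot|$. $\square$

From now on, we work with the set

$$
Q_0=\{z\in Q:\ |z-x_0|\le R_0\},\qquad R_0=C_1N.
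$$

It is known to the method and contains $x^*$.

## 3 Auxiliary online problem

Let $T\ge2$ and $\sigma>0$. Consider a process with $T$ steps. At step $t$, we receive a prediction $\hat G_t\in\mathbb E^*$ and choose $z_t\in Q_0$. Then we receive $G_t\in\mathbb E^*$ such that the error $e_t=G_t-\hat G_t$ satisfies $|e_t|_*\le\sigma$. For $u=(u_1,\dots,u_T)\in\mathbb E^T$, define the norm

$$
[u]=\Big(\mathbf E\Big|\sum_t\varepsilon_tu_t\Big|^r\Big)^{1/r}\ \ge\ \max_t|u_t| .
$$

**Definition 1.** *A deterministic rule for choosing the points $z_t$ has constant $\kappa$ if, after every run, there exists $u$ with $[u]\le\kappa$ such that*

$$
\max_{z\in Q_0}\sum_t\langle G_t,z_t-z\rangle\le\sum_t\langle e_t,u_t\rangle+2\sigma R_0T^{-r}. \tag{3.1}
$$

**Lemma 3.** *There exists a rule with constant $\kappa\le Cb^4R_0\ln T$.*

**Proof:** Let $m=(r+2)\log_2T$ and $\kappa=4b_mR_0$, where $b_m$ refers to $|\cdot|$. By Lemma 2 and (1.3), $\kappa$ satisfies the stated bound. Define backwards the following functions of the history $(\hat G_1,G_1,\dots,\hat G_t,G_t)$:

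$$
V_T=-\min_{z\in Q_0}\sum_t\langle G_t,z\rangle-\kappa[e]_*,\qquad
V_{t-1}=\sup_{\hat G_t}\ \min_{z\in Q_0}\ \sup_{|e_t|_*\le\sigma}\{\langle G_t,z\rangle+V_t\}.
$$

They are finite: choosing $z$ to minimize $\langle\hat G_t,\cdot\rangle$, we see by induction that

$$
V_t\le-\min_{z\in Q_0}\sum_{\tau\le t}\langle G_\tau,z\rangle+2\sigma R_0(T-t).
$$

Our rule takes as $z_t$ a minimizer in the definition of $V_{t-1}$. Then the left-hand side of (3.1) is at most $\kappa[e]_*+V_0$. So, we need to prove that $V_0\le2\sigma R_0T^{-r}$.

Replace the inner supremum by the supremum over finitely supported distributions of $e_t$. The resulting expression is affine in each variable and continuous in $z$, and $Q_0$ is compact. Hence, the minimum and this supremum can be exchanged [20, Theorem 4.2]. Doing so for all $t$, we get

$$
V_0=\sup\ \mathbf E\Big[\sum_t\min_{z\in Q_0}\langle\mathbf E_{t-1}G_t,z\rangle+V_T\Big].
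$$

The supremum is over finitely-valued random histories in which $\hat G_t$ is determined by the first $t-1$ steps, and $\mathbf E_t$ is the expectation given the first $t$ steps.

Let $Z$ be a minimizer in the definition of $V_T$. Then $Z_t=\mathbf E_tZ$ is a martingale in $Q_0$. Put $w_t=Z_{t-1}-Z_t$. Taking $z=Z_{t-1}$ in the $t$th minimum and using $\mathbf E\langle\hat G_t,w_t\rangle=0$, we bound the above expectation by

$$
\mathbf E\Big[\sum_t\langle e_t,w_t\rangle-\kappa[e]_*\Big]\le\mathbf E\big[\,[e]_*([w]-\kappa)_+\big].
$$

We always have $[e]_*\le T\sigma$ and $[w]\le2TR_0$. Since $m\ge r$, we also have $\mathbf E[w]^m\le(2b_mR_0)^m$. Hence, $[w]>\kappa$ with probability at most $2^{-m}=T^{-r-2}$, and the statement follows. $\square$

This rule is not claimed to be efficient. However, in an important special case it can be replaced by an explicit one. Let $\|\cdot\|$ be the maximum or the spectral norm, and let $i\le4$. Then $|h|=\nu(h)$ is the maximum of this norm, rescaled, and a Euclidean seminorm. Therefore, $|h|$ is the spectral norm of a symmetric $n\times n$ matrix depending linearly on $h$, with $2\le n=O(\dim\mathbb E)$. We identify $h$ with this matrix and put $\|h\|_t^2=\operatorname{tr}(P_th^2)$.

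> **Explicit rule (3.2)**
>
> **Initialization.** Set $y_0=x_0$ and $P_1=\alpha I$, where $\alpha=\sigma/(nR_0T^r)$.
>
> **Iteration $t\ge1$.**
>
> 1. Compute $z_t=\arg\min_{z\in Q_0}\{\langle\hat G_t,z\rangle+\frac12\|z-y_{t-1}\|_t^2\}$.
> 2. Compute $y_t=\arg\min_{z\in Q_0}\{\langle G_t,z\rangle+\frac12\|z-y_{t-1}\|_t^2\}$.
> 3. Set $u_t=z_t-y_t$, $\ W_t=P_t^{1/2}u_t^2P_t^{1/2}/(4R_0^2)$, and $P_{t+1}=P_t+W_t$.

**Lemma 4.** *Rule (3.2) has constant $\kappa\le CR_0\sqrt{\ln n}\,\ln(nT)$.*

**Proof:** The optimality conditions for Steps 1 and 2 give

$$
\langle G_t,z_t-z\rangle\le\langle e_t,u_t\rangle+\tfrac12\|z-y_{t-1}\|_t^2-\tfrac12\|z-y_t\|_t^2-\tfrac12\|u_t\|_t^2 .
$$

Since $\|z-y_t\|_{t+1}^2-\|z-y_t\|_t^2\le4R_0^2\operatorname{tr}W_t=\|u_t\|_t^2$, summation gives (3.1).

The same conditions give $\|u_t\|_t^2\le\langle e_t,u_t\rangle\le2R_0\sigma$. Hence, $P_{T+1}\preceq\alpha'I$ with $\alpha'=\alpha nT^{r+1}$. For $\tau>0$, put $S_t(\tau)=(P_t+\tau I)^{-1}$. Since $0\preceq W_t\preceq P_t$, we have $S_tW_tS_t\preceq2(S_t-S_{t+1})$. Note also that

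$$
u_t^2=4R_0^2P_t^{-1/2}W_tP_t^{-1/2},\qquad P_t^{-1/2}=\frac1\pi\int_0^\infty\tau^{-1/2}S_t(\tau)\,d\tau .
$$

By Minkowski's inequality,

$$
\Big\|\sum_tu_t^2\Big\|_{\rm op}^{1/2}\le\frac{2R_0}\pi\int_0^\infty\sqrt{\frac2\tau\Big(\frac1{\alpha+\tau}-\frac1{\alpha'+\tau}\Big)}\,d\tau\le CR_0\ln(nT).
$$

Finally, $[u]\le C\sqrt{\ln n}\,\|\sum_tu_t^2\|_{\rm op}^{1/2}$ by the matrix Khintchine inequality (see [21, Section 4]). $\square$

## 4 Gradient scheme with extrapolated trajectories

The bound $M_j$ enters our analysis only through the following inequality, which merges several errors computed at one point.

**Lemma 5.** *Let $\zeta_1,\dots,\zeta_B$ be independent finitely-valued random vectors with zero mean, and let $\zeta$ be their sum. Then, for any $x\in\mathbb E$,*

$$
\sum_{l=1}^B\mathbf E\beta(x;2\zeta_l)\le C\big[\mathbf E\beta(x;\zeta)+BM_j\mathbf E\|\zeta\|^j\big].
$$

**Proof:** Fix $v,h\in\mathbb E$, and consider $\psi(\alpha,\tau)=D^2f(x+\alpha v+\tau h)[h]^2\ge0$. We have

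$$
\beta(x;2h)\le2\max_{[0,2]^2}\psi,\qquad
\int_0^1\beta(x+\alpha v;\alpha h)\,d\alpha=\int_0^1\!\!\int_0^\alpha(\alpha-\tau)\psi(\alpha,\tau)\,d\tau\,d\alpha .
$$

On $[0,2]^2$, the function $\psi$ differs by at most $CM_j(\|v\|+\|h\|)^j$ from a polynomial of degree at most $j-3$ (the zero polynomial if $j=2$). On such polynomials, the uniform norm on $[0,2]^2$ is equivalent to the above weighted integral of the absolute value. Consequently,

$$
\beta(x;2h)\le C\int_0^1\beta(x+\alpha v;\alpha h)\,d\alpha+CM_j(\|v\|+\|h\|)^j .
$$

Apply this inequality with $h=\zeta_l$ and $v=v_l\stackrel{\rm def}{=}\zeta_1+\dots+\zeta_{l-1}$. By independence, the linear terms have zero mean, and

$$
\sum_l\mathbf E\beta(x+\alpha v_l;\alpha\zeta_l)=\mathbf Ef(x+\alpha\zeta)-f(x)=\mathbf E\beta(x;\alpha\zeta)\le\mathbf E\beta(x;\zeta).
$$

By Jensen's inequality, both $\mathbf E\|v_l\|^j$ and $\mathbf E\|\zeta_l\|^j$ are at most $\mathbf E\|\zeta\|^j$. $\square$

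Let us describe the scheme. Choose an integer $\ell\ge2$ and set

$$
T=2^{\ell^2},\quad B=2^\ell,\quad\lambda=2\ell,\quad\theta=1-\tfrac1\lambda,\quad\delta=B^{-(r+1)},\quad\omega=\tfrac\delta\lambda .
$$

We assume that $1\le N\le T$. The notation $A\lesssim A'$ means $A\le\ell^{C\ell}b^CA'$.

It is convenient to represent a weighted average by a pair $X=(x,a)$ with $a>0$ and $\bar X=x/a$. For $h\in\mathbb E$, we write $X+h=(x+h,a)$. Define

$$
\Phi(X)=a\,(f(\bar X)-f^*),\qquad
\hat\beta(X;h)=a\,\beta(\bar X;h/a)=\Phi(X+h)-\Phi(X)-\langle\nabla f(\bar X),h\rangle .
$$

The function $\Phi$ is convex, being the perspective of a convex function.

A *dyadic interval* is a subset of $\{1,\dots,T\}$ of the form $(l2^\mu,(l+1)2^\mu]$, where $l$ and $\mu$ are nonnegative integers. A *chain* is a sequence $\pi=(I_1\supseteq\dots\supseteq I_e)$ of dyadic intervals, of length $|\pi|=e\in\{0,\dots,\ell\}$. We put $I_\pi=I_e$ and $I_\emptyset=\{1,\dots,T\}$. If $e<\ell$, the *children* of $\pi$ are the chains $\pi J$ obtained by appending a dyadic interval $J\subseteq I_\pi$.

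A chain is *active* at the steps $t\in I_\pi$. Its *type* is the sequence of lengths of its intervals. At each step, exactly one chain of each type is active. There are at most $(\ell^2+2)^\ell$ types.

Given points $z_t\in Q_0$, each chain defines a trajectory

$$
X_t^\pi=N(x_0,1)+\sum_{\tau\le t}\lambda^{\#\{l:\ \tau\in I_l\}}(z_\tau,1).
$$

All averages $\bar X_t^\pi$ belong to $Q_0$. Denote $X_t=X_t^\emptyset$. On its interval $J=(t_1,t_2]$, a child moves $\lambda$ times faster than its parent:

$$
X^{\pi J}_{t_1}=X^\pi_{t_1},\qquad X^\pi_{t_2}=\theta X^\pi_{t_1}+\tfrac1\lambda X^{\pi J}_{t_2}. \tag{4.1}
$$

The corresponding Jensen gap is

$$
\eta_{\pi J}=\theta\,\Phi(X^\pi_{t_1})+\tfrac1\lambda\Phi(X^{\pi J}_{t_2})-\Phi(X^\pi_{t_2})\ \ge0 .
$$

Let $n_\pi\le\ell^2+1$ be the number of children of $\pi$ that are active at a given step of $I_\pi$. It does not depend on the step. Define the weights

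$$
w_\pi=\delta^{|\pi|}-n_\pi\delta^{|\pi|+1}\ge0 .
$$

At each step, the weights of the active chains sum to one.

> **One stage (4.2)**
>
> **Initialization.** Given $x_0$, $N$ and $\Delta$, form the norm $|\cdot|$ and the set $Q_0$. Choose a rule from Section 3 with $\sigma=C\Delta T^r$.
>
> **Iteration $t=1,\dots,T$.** The sums below are over the active chains.
>
> 1. Compute $\hat G_t=\sum_\pi w_\pi\nabla f(\bar X^\pi_{t-1})$.
> 2. Obtain $z_t\in Q_0$ from the rule.
> 3. Compute $G_t=\sum_\pi w_\pi\nabla f(\bar X^\pi_t)$ and pass it to the rule.
>
> **Output.** $x_+=\bar X_T$.

This scheme computes at most $2T(\ell^2+2)^\ell$ gradients, all at points of $Q$. The choice of $\sigma$ is correct if its constant is large enough. Indeed, for $y\in Q_0$, by convexity and (2.2),

$$
|\nabla f(y)-\nabla f(x_0)|_*\le\max_{|h|\le1}\beta(x_0;y-x_0+h)\le C\Delta T^r .
$$

In the rest of this section, we fix one run of the scheme and the vectors $u_t$ from (3.1). Thus, $[u]\lesssim N$. Denote

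$$
H=\sum_{\pi\ne\emptyset}\omega^{|\pi|}\eta_\pi,\qquad
S=\sum_\pi\omega^{|\pi|}\sum_{t\in I_\pi}\hat\beta(X^\pi_{t-1};\lambda^\ell u_t).
$$

**Lemma 6.** *We have $\ \Phi(X_T)+H\le S+CN\Delta$.*

**Proof:** Fix a chain $\pi$ and a step $t\in I_\pi$. Put $\gamma=\lambda^{|\pi|}$, $X=X^\pi_{t-1}=(x,a)$, and $X_+=X^\pi_t=X+\gamma(z_t,1)$. Let $g=\nabla f(\bar X)$ and $g_+=\nabla f(\bar X_+)$. By convexity,

$$
\begin{aligned}
\Phi(X+\gamma u_t)&\ge a(f(\bar X_+)-f^*)+\langle g_+,x+\gamma u_t-a\bar X_+\rangle,\\
0&\ge\gamma(f(\bar X_+)-f^*)+\gamma\langle g_+,x^*-\bar X_+\rangle .
\end{aligned}
$$

Adding these inequalities and using the definition of $\hat\beta$, we get

$$
\langle g_+,z_t-x^*\rangle-\langle g_+-g,u_t\rangle\ge\tfrac1\gamma\big[\Phi(X_+)-\Phi(X)-\hat\beta(X;\gamma u_t)\big].
$$

Multiply by $w_\pi$ and sum over $\pi$ and $t$. By (3.1), the sum of the left-hand sides is at most $2\sigma R_0T^{-r}\le CN\Delta$. The terms with $\hat\beta$ sum to at most $S$.

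It remains to sum the increments of $\Phi$. Denote by $\Phi^\pi|_J$ the increment of $\Phi$ along the trajectory $\pi$ over the interval $J$. By the definition of $w_\pi$, their weighted sum is

$$
\sum_\pi\omega^{|\pi|}\Phi^\pi|_{I_\pi}-\sum_{\pi J}\delta\omega^{|\pi|}\Phi^\pi|_J
=\Phi(X_T)-\Phi(X_0)+\sum_{\pi J}\delta\omega^{|\pi|}\Big(\tfrac1\lambda\Phi^{\pi J}|_J-\Phi^\pi|_J\Big).
$$

By (4.1), the expression in the last parentheses equals $\eta_{\pi J}$. Since $\delta\ge\omega$ and $\Phi(X_0)\le N\Delta$, the statement follows. $\square$

Now we show that the gaps $\eta_\pi$ pay for moving the terms of $S$ to the starting point.

**Lemma 7.** *Fix a type of length $e<\ell$. Let $\pi(t)$ be the chain of this type that is active at step $t$, and put $Y_t=X^{\pi(t)}_{t-1}$. Let $\xi_t=\varepsilon_th_t$ with arbitrary $h_t\in\mathbb E$, and let $\xi=\sum_t\xi_t$. Then*

$$
\sum_t\mathbf E\hat\beta(Y_t;\xi_t)\le C^\ell\big[\omega^{-e-1}H+F(\xi)\big],
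$$

*where $F(\xi)=\mathbf E\hat\beta(X_0;\xi)+b^jM_jN^{1-j}T^{1-j/s}\,\mathbf E\|\xi\|^j$.*

**Proof:** For $t>1$, let $2^\mu$ be the largest power of two dividing $t-1$. Put $t'=t-2^\mu$ and $J=(t'-1,t-1]$. Then $J$ is the left half of a dyadic interval whose right half starts at $t$.

The chains $\pi(t)$ and $\pi(t')$ have the same intervals of length greater than $2^\mu$. These form a chain $\pi'$ with $J\subseteq I_{\pi'}$ and $|\pi'|\le e<\ell$. The remaining intervals of $\pi(t)$ start at $t$, and those of $\pi(t')$ start at $t'$. Hence,

$$
Y_t=X^{\pi'}_{t-1},\qquad Y_{t'}=X^{\pi'}_{t'-1}.
$$

Denote $\eta(t)=\eta_{\pi'J}$ and $\eta(1)=0$. Different steps $t$ give different intervals $J$. Therefore,

$$
\sum_t\eta(t)\le\omega^{-e-1}H. \tag{4.3}
$$

Let $\zeta$ be a random vector with zero mean. By (4.1), we have $Y_t+\theta\zeta=\theta(Y_{t'}+\zeta)+\frac1\lambda X^{\pi'J}_{t-1}$. Applying the convexity of $\Phi$ and taking expectations, we obtain

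$$
\mathbf E\hat\beta(Y_t;\theta\zeta)\le\mathbf E\hat\beta(Y_{t'};\zeta)+\eta(t). \tag{4.4}
$$

For a dyadic interval $I$, put $\xi_I=\sum_{t\in I}\xi_t$ and $Y_I=Y_{\min I}$. Define

$$
\Sigma_l=\sum_{|I|=B^l}\mathbf E\hat\beta(Y_I;\xi_I),\qquad l=0,\dots,\ell .
$$

Then $\Sigma_0$ is the sum in the statement, and $\Sigma_\ell=\mathbf E\hat\beta(X_0;\xi)$.

Let $I\subset K$ be dyadic intervals of lengths $B^l$ and $B^{l+1}$. The map $t\mapsto t'$ removes the lowest nonzero binary digit of $t-1$. Hence, it leads from $\min I$ to $\min K$ in at most $\ell$ steps, staying inside $K$. Since $\theta^\ell\ge\frac12$, inequality (4.4) gives

$$
\mathbf E\hat\beta(Y_I;\xi_I)\le\mathbf E\hat\beta(Y_K;2\xi_I)+\sum_{t\in K}\eta(t).
$$

Sum over the $B$ intervals $I\subset K$ and apply Lemma 5 at the point $\bar Y_K$. The second component of $Y_K$ is at least $N$. So, summing over $K$, we get

$$
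\Sigma_l\le C\Sigma_{l+1}+B\sum_t\eta(t)+CBM_jN^{1-j}\sum_{|K|=B^{l+1}}\mathbf E\|\xi_K\|^j. \tag{4.5}
$$

Multiplying the vectors $\xi_K$ by new independent signs does not change their joint distribution. There are at most $T$ of them. Hence, by Hölder's inequality and (1.4),

$$
\sum_K\mathbf E\|\xi_K\|^j\le T^{1-j/s}\,\mathbf E\Big(\sum_K\|\xi_K\|^s\Big)^{j/s}\le b^jT^{1-j/s}\,\mathbf E\|\xi\|^j .
$$

It remains to apply (4.5) $\ell$ times and use (4.3) and $B=2^\ell$. $\square$

**Theorem 1.** *Let $\Delta$ satisfy (2.1), and let $\Delta\ge T^{1-j/s}M_j\rho^j$. Then the output of scheme (4.2) satisfies*

$$
f(x_+)-f^*\le\Gamma\,\frac NT\,\Delta,\qquad\Gamma=\ell^{C\ell}b^C .
$$

**Proof:** Write $S=S'+S''$, where $S''$ collects the chains of length $\ell$.

Let us estimate $S'$. For $\Lambda\ge1$, put $\xi_t=\varepsilon_t\Lambda\lambda^\ell u_t$. For any pair $X$,

$$
\hat\beta(X;\lambda^\ell u_t)\le\tfrac1\Lambda\hat\beta(X;\Lambda\lambda^\ell u_t)\le\tfrac2\Lambda\,\mathbf E\hat\beta(X;\xi_t).
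$$

Summing the bounds of Lemma 7 over all types, with weights $\omega^e$, we get

$$
S'\le\frac{2(\ell^2+2)^\ell C^\ell}{\omega\Lambda}\,\big[H+F(\xi)\big].
$$

Here $C$ does not depend on $\Lambda$. Choose $\Lambda=2(\ell^2+2)^\ell C^\ell/\omega\lesssim1$. Then $S'\le H+F(\xi)$, and $\mathbf E|\xi/N|^r\lesssim1$. By (2.2) and the inequality $\|h\|\le\rho|h|$,

$$
F(\xi)=N\Big[\mathbf E\beta(x_0;\xi/N)+b^jM_jT^{1-j/s}\,\mathbf E\|\xi/N\|^j\Big]\lesssim N\Delta .
$$

For $S''$, a rough bound is enough. For any $y$ and $h$,

$$
\beta(y;h)\le f(y+h)+f(y-h)-2f(y)\le\beta(x_0;y-x_0+h)+\beta(x_0;y-x_0-h).
$$

Take $y=\bar X^\pi_{t-1}$ and $h=\lambda^\ell u_t/N$. Then $|y-x_0|\le C_1T$ and $|h|\lesssim1$. So, by (2.2),

$$
\hat\beta(X^\pi_{t-1};\lambda^\ell u_t)\le N\beta(y;h)\lesssim N\Delta T^r .
$$

The sum $S''$ has at most $T(\ell^2+2)^\ell$ terms, each with weight $\omega^\ell\le T^{-r-1}$. Hence, $S''\lesssim N\Delta$.

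Substituting these bounds into Lemma 6 and cancelling $H$, we obtain $(N+T)(f(x_+)-f^*)=\Phi(X_T)\lesssim N\Delta$. $\square$

## 5 Rate of convergence

For a budget of $k$ gradients, denote

$$
\mathcal E_k=\frac{M_iR^i}{k^i}+\frac{M_jR^j}{k^{\,j-1+j/s}} .
$$

Let $\ell$ be the largest integer with $\ell^{C_0\ell}2^{\ell^2}\le k$, where $C_0$ is a sufficiently large constant depending on $r$. For $k$ large enough, we have $2\le\ell\le\sqrt{\log_2k}$ and $1\le k/T\lesssim1$. Put $\mathcal E=(k/T)^r\mathcal E_k$. Since both exponents in $\mathcal E_k$ are at most $r$, we have $\mathcal E\ge\mathcal E_T$.

> **Main method (5.1)**
>
> **Initialization.** Choose $x_0\in Q$ and set $\Delta=T^r\mathcal E=k^r\mathcal E_k$.
>
> **While** $\Delta>2\Gamma^r\mathcal E$:
>
> 1. Set $\gamma=(\Delta/\mathcal E)^{1/r}$ and $N=T/\gamma$.
> 2. Run scheme (4.2).
> 3. Replace $x_0$ by $x_+$, and $\Delta$ by $\Gamma\Delta/\gamma$.
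>
> **Output.** $\hat x=x_0$.

**Theorem 2.** *Let the space be $(b,s)$-regular, let $2\le i,j\le r$ and $j\le s$, and let $k\ge k_0(r)$. Assume that $f(x_0)-f^*\le k^r\mathcal E_k$. Then method (5.1) computes at most $k$ gradients and makes at most $C\ln\ln k$ calls of order $\bar q=2\lfloor(i-1)/2\rfloor$ (none if $i=2$). Its output satisfies*

$$
f(\hat x)-f^*\le b^C\exp\big(C\sqrt{\ln k}\,\ln\ln k\big)\left[\frac{M_iR^i}{k^i}+\frac{M_jR^j}{k^{\,j-1+j/s}}\right]. \tag{5.2}
$$

**Proof:** At each executed stage $\gamma>\Gamma\ge1$, so $\Delta$ decreases. Hence, $1\le\gamma\le T$, and therefore $1\le N\le T$. Since $\rho=\gamma R/T$,

$$
M_i\rho^i+T^{1-j/s}M_j\rho^j\le\gamma^r\mathcal E_T\le\Delta .
$$

Thus, Theorem 1 applies, and the inequality $f(x_0)-f^*\le\Delta$ is preserved.

Each stage multiplies $\ln(\Delta/(\Gamma^r\mathcal E))$ by $1-1/r$. Initially, this quantity is at most $r\ln T$. So, there are at most $C\ln\ell$ stages, and they compute at most $CT(\ell^2+2)^\ell\ln\ell\le k$ gradients. At termination, $\Delta\le2\Gamma^r(k/T)^r\mathcal E_k$, which gives (5.2). $\square$

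For the maximum and spectral norms with $i\le4$, we can use rule (3.2). Then (5.2) holds with $b=O(\ln(2\dim\mathbb E))$, and each iteration solves two problems with convex quadratic objectives over $Q_0$.

The assumption on $x_0$ can be enforced by a preliminary phase whose length does not grow with $k$. Let $\Delta\ge M_iR^i$ be a known bound for the residual. Form $Q_0$ with $N=1$, and let $z$ minimize $\langle\nabla f(x_0),\cdot\rangle$ over $Q_0$. By (2.2),

$$
f(x_0+\tau(z-x_0))-f^*\le(1-\tau+C\tau^2)\Delta,\qquad\tau\in[0,1].
$$

So, one step reduces $\Delta$ by a fixed factor. Since $k^r\mathcal E_k\ge M_iR^i$, it is enough to make $O(1+\ln(\Delta/(M_iR^i)))$ such steps, each with one call of order $\max\{\bar q,1\}$.

## 6 Lower complexity bounds

Let $1\le q<r\le s\le\infty$. Let $\mathbb E$ be either $\mathbb R^n$ with the $\ell_s$-norm or the space of $n\times n$ matrices with the Schatten $s$-norm. Take $Q$ to be the unit ball, so that $R=2$, and let $x_0=0$. Fix the bounds $M_2,\dots,M_r\in(0,\infty]$, with $M_i<\infty$ for some $i\le d$, and define $\mathcal R_k$ by (1.1). Denote by $\mathcal F_k$ the class of convex functions in $C^r(\mathbb E)$ that satisfy these bounds and the condition $f(0)-f^*\le k^r\mathcal R_k$.

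**Theorem 3.** *Let $k\ge2$ and $n\ge2(k+1)^2$. For every deterministic method that makes $k$ calls of order $q$ at arbitrary points and returns $\hat x\in Q$, there exists $f\in\mathcal F_k$ with*

$$
f(\hat x)-f^*\ge c\,\mathcal R_k/\ln^{2r}k .
$$

**Proof:** Taking the diagonal maps the Schatten unit ball onto the $\ell_s$ unit ball. So, it is enough to consider $\mathbb R^n$. Put $K=k+1$. Let $x_1,\dots,x_k$ be the test points, and let $x_K=\hat x$. Denote by $\mathcal A$ and $\mathcal B$ the two terms of (1.1). We construct one function for each of them.

*The first term.* Put $m_j=M_j(R/k)^j$, and let $\tau$ be the maximum of $1$ and the numbers $(\mathcal A/m_j)^{1/(j-d)}$, $d<j\le r$. Then

$$
\mathcal A\tau^{d-j}\le m_j,\qquad 2\le j\le r. \tag{6.1}
$$

This is clear for $j\ge d$, and also for all $j$ if $\tau=1$. If $\tau=(\mathcal A/m_l)^{1/(l-d)}$ with $l>d$, and $j<d$, then (6.1) is equivalent to $\mathcal A^{l-j}\le m_j^{l-d}m_l^{d-j}$. This holds by the definition of $\bar M_d$.

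Split the first $2K^2$ coordinates into $K$ blocks of size $2K$. After $x_t$ is chosen, take as $v_t$ a vertex of the polytope of vectors that are supported on block $t$, have entries in $[-1,1]$, and are orthogonal to $x_1,\dots,x_t$. At least $K$ entries of $v_t$ equal $\pm1$. Define

$$
\rho_0=(2K^2)^{-1/s},\qquad l_0(x)\equiv1,\qquad l_t(x)=\frac{\langle v_t,x\rangle}{\rho_0\|v_t\|_2^2}.
$$

The value $\rho_0|l_t(h)|$ is at most twice the average absolute value of the entries of $h$ in block $t$. Therefore,

$$
\frac1K\sum_{t=1}^K|l_t(h)|^j\le(2\|h\|)^j,\qquad 2\le j\le r. \tag{6.2}
$$

Let $\phi$ be a smooth convex function with compactly supported second derivative, such that $0\le\phi(y)\le y^d$ for all $y$ and $\phi(y)=y^d$ for $|y|\le1$. Consider

$$
f(x)=\frac{c\mathcal A\tau^d}{K}\sum_{t=1}^K\phi\Big(\frac K\tau\big(l_{t-1}(x)-l_t(x)\big)\Big).
$$

By (6.2) and Hölder's inequality, its $j$th derivative is bounded by $cC\mathcal A\tau^{d-j}K^j$. By (6.1), this is at most $M_j$ if $c$ is small. Further, $f(\rho_0\sum_tv_t)=0$, and this point belongs to $Q$. Also $f(0)\le c\mathcal AK^{d-1}\le k^r\mathcal A$. Thus, $f\in\mathcal F_k$ and $f^*=0$.

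At the point $x_t$, all terms with indices greater than $t$ have zero argument. Their derivatives of orders less than $d$ vanish there. Hence, the answer of the oracle depends only on $v_1,\dots,v_t$, and the construction is consistent. Finally, $l_K(x_K)=0$. So, the arguments of $\phi$ at $x_K$ have average $1/\tau$, and Jensen's inequality gives $f(x_K)\ge c\mathcal A$.

*The second term.* Let $\chi$ be a smooth even convex function with $\chi(y)=|y|/2$ for $|y|\ge1$. The function $\frac12(y+y')+\chi(y-y')$ is convex. Its partial derivatives are nonnegative and sum to one. It lies between $\max\{y,y'\}$ and $\max\{y,y'\}+\frac12$, and its derivative in $y$ vanishes when $y\le y'-1$.

Compose this function along a binary tree with $K$ leaves and height $p=\lceil\log_2K\rceil$. We get a convex function $\Psi$ on $\mathbb R^K$ with the following properties.

1. We have $\max_ty_t\le\Psi(y)\le\max_ty_t+p/2$.
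2. If $y_t<\max_ly_l-3p/2$, then $\partial_t\Psi(y)=0$. Indeed, if this derivative is nonzero, then the value grows by at most $3/2$ at each node on the path from leaf $t$ to the root.
3. In the maximum norm, $\|D^j\Psi\|\le Cp^{j-1}$ for $1\le j\le r$. This is clear for $j=1$. For $j\ge2$, the chain rule expresses the $j$th derivative at a node as a convex combination of those at its children, plus products of at least two derivatives of lower orders. By induction on $j$, these products add at most $Cp^{j-2}$ at each level.

After $x_t$ is chosen, let $n_t$ be a coordinate of $x_t$ with the largest absolute value among those not yet used. Choose $\xi_t=\pm1$ so that $\xi_tx_t^{(n_t)}\ge0$. Define

$$
y_t(x)=K^{1/s}\xi_tx^{(n_t)}-\frac t{2K},\qquad\mu=\frac1{4Kp},\qquad
f(x)=\gamma\mu\,\Psi\big(y(x)/\mu\big),\qquad\gamma=\frac{c\mathcal B}{p^{2r}} .
$$

By Property 3, the $j$th derivative of $f$ is bounded by $C\gamma p^{2j}K^{j-1+j/s}$, which is at most $M_j$ for small $c$. By Property 1, $f(0)-f^*\le\gamma(K^{1/s}+1)$. Hence, $f\in\mathcal F_k$.

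For $l>t$, we have $y_l(x_t)\le y_t(x_t)-2p\mu$. By Property 2, near $x_t$ the function $f$ does not depend on the later choices. So, the construction is consistent. Finally, $f(x_K)\ge\gamma y_K(x_K)\ge-\gamma/2$. At the feasible point with entries $-K^{-1/s}\xi_t$ in the positions $n_t$ and zeros elsewhere, we have $f\le-\gamma$. Thus, $f(x_K)-f^*\ge\gamma/2$. $\square$

Let us put the two bounds together.

**Corollary 1.** *In the setting of this section, let $k\ge k_0(r)$ and $n\ge2(k+1)^2$. The best accuracy guaranteed on $\mathcal F_k$ by deterministic methods with $k$ calls of order $q$ lies between*

$$
c\,\mathcal R_k/\ln^{2r}k\qquad\text{and}\qquad\big(\min\{s,\ln n\}\big)^C\exp\big(C\sqrt{\ln k}\,\ln\ln k\big)\,\mathcal R_k .
$$

*The upper bound is attained by a method that computes at most $k$ gradients and, if $q\ge2$, makes at most $C\ln\ln k$ calls of order $2\lfloor q/2\rfloor$.*

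**Proof:** The lower bound is Theorem 3. Kolmogorov's inequality [13] states that a function $\varphi$ on $\mathbb R$ satisfies

$$
\sup|\varphi^{(d)}|\le C\,\big(\sup|\varphi^{(i)}|\big)^{\frac{j-d}{j-i}}\big(\sup|\varphi^{(j)}|\big)^{\frac{d-i}{j-i}},\qquad i<d<j\le r.
$$

Applying it to the restrictions of $f$ to lines and polarizing, we see that $C\bar M_d$ bounds the $d$th derivative of $f$ when $d\le r$. Now apply Theorem 2 with the indices $i$ and $j$ attaining the minima in (1.1). Then $\mathcal R_k\le\mathcal E_k\le C\mathcal R_k$ and $\bar q\le d-2=2\lfloor q/2\rfloor$. Each call of order $\bar q$ is made at a point where the method also computes the gradient, so the total number of test points is at most $k$. $\square$

## 7 Conclusion

For $r\le s\le\infty$, formula (1.1) gives the classification asked for in [15], up to subpolynomial factors and logarithms of the dimension, and under the restrictions of Corollary 1. Its second term is the price of the geometry, and no oracle reduces it. Its first term is the price of the lowest even derivative that the oracle does not return. To reduce the first term, it is enough to compute that derivative $O(\ln\ln k)$ times.

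Several questions remain open. Our factor $k^{o(1)}$ is large, and we do not know whether it can be made logarithmic. For $i\ge5$, we have no efficient solution of the auxiliary online problem. The lower bounds are proved only for deterministic methods. Finally, for $s<r$, Theorem 2 still applies, since (1.4) remains valid when $s$ is increased, but the resulting rate need not be optimal. In the Euclidean norm, for example, it gives the rate $k^{-4+o(1)}$ on the class of [15] with $O(\ln\ln k)$ Hessians, while frequent Hessians give $k^{-5}$ [7].
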